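# How many points can a centered random forest interpolate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of a centered random forest with $M$ trees of depth $k$ generates a finite-dimensional reproducing kernel Hilbert space. We determine, as $k\to\infty$, how many uniform random points of $[0,1]^d$ this space can interpolate, that is, for how long the Gram matrix stays invertible. For every $M$, only two obstructions matter to first order: a pair of points that no tree separates, and the exhaustion of the dimension. For the infinite forest the first prevails when $d\le2$. The second prevails when $d\ge3$, and the threshold is then asymptotic to $2^{k-d+1}k^{d-1}/(d-1)!$. Finite forests in dimension $d\ge3$ have a phase transition at an explicit number of trees, which is $2^{k/3+o(k)}$ for $d=3$.

## 1. Introduction

Random forests, introduced by Breiman [4], predict by combining many randomized decision trees. Much of their theory concerns models whose partitions do not depend on the data. The basic one is the centered forest, in which every node is halved along a random coordinate. Its rate of convergence was studied by Biau [3] and Klusowski [13].

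A forest also defines a kernel, the proportion of its trees in which two given points share a leaf. Scornet [17] computed this kernel for the infinite centered forest of depth $k$ and used it as the weight of a local average, the KeRF estimator. Iakovidis and Arcozzi [10] described its reproducing kernel Hilbert space by Fourier analysis on $\mathbb Z_2^{kd}$, and found that its dimension is

$$N\sim\frac{2^{k-d+1}k^{d-1}}{(d-1)!}.\tag{1.1}$$

Arnould, Boyer and Scornet [1] showed that the averaging estimators need depth at least about $2\log_2n$ to interpolate $n$ observations. See also [11] for deep KeRF estimators.

In this article we ask how many observations the space itself can interpolate. Its elements are sums of trees with arbitrary leaf values. The answer is therefore the interpolation threshold of a forest whose leaves are refitted jointly [16], and of ridgeless regression with the forest kernel.

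Let $K_M$ be the kernel of a forest with $M\le\infty$ trees, $H_M$ its space, and $D_M=\dim H_M$, so that $D_\infty=N$ (see Section 2). Let $X_1,X_2,\dots$ be independent uniform points of the unit cube, independent of the forest. Call two of them *twins* if $K_M(X_i,X_j)=1$, and set

$$\tau_M=\min\{n:\ (K_M(X_i,X_j))_{i,j\le n}\text{ is singular}\},$$

$$\kappa_M=\min\{n:\ \text{there are twins among }X_1,\dots,X_n\}.$$

Arbitrary values at $X_1,\dots,X_n$ can be interpolated in $H_M$ exactly when $n<\tau_M$. Clearly $\tau_M\le\min\{\kappa_M,D_M+1\}$. This bound is asymptotically attained, whatever the number of trees.

**Theorem 1.** *Fix $d\ge2$ and let $M=M(k)\in\{1,2,\dots,\infty\}$ be arbitrary. For every $\epsilon>0$, as $k\to\infty$,*

$$\mathbb P\big(\tau_M=\kappa_M\ \text{ or }\ \tau_M\ge(1-\epsilon)D_M\big)\to1.$$

*In particular, $\tau_M/\min\{\kappa_M,D_M\}\to1$ in probability.*

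To decide which obstruction comes first, define, for a probability vector $p\in\mathbb R^d$ and $y\in[0,1]$,

$$J(p)=\sum_{j=1}^dp_j\log(dp_j),\qquad I(y)=J\Big(y,\frac{1-y}{d-1},\dots,\frac{1-y}{d-1}\Big).$$

Let $v(\gamma)$ be the proportion of the volume of the simplex on which $J\le\gamma$. Put

$$\beta(\gamma)=\max\{y\le1:I(y)\le\gamma\},\qquad \gamma_d=I(2/d)=\frac2d\log2+\frac{d-2}{d}\log\frac{d-2}{d-1},$$

with $0\log0=0$.

**Theorem 2.** *Suppose that $k^{-1}\log M\to\gamma\in[0,\infty]$.*

1. *If $d\ge2$ and $\gamma\le\gamma_d$, then $k^{-1}\log_2\tau_M\to d\beta(\gamma)/2$ in probability. The limit is less than $1$ when $\gamma<\gamma_d$.*
2. *If $d\ge3$ and $\gamma>\gamma_d$, then $\tau_M/N\to v(\gamma)$ in probability. In particular, $\tau_\infty/N\to1$.*
3. *If $d=2$ and $\gamma>\gamma_2=\log2$, then $\mathbb P(\tau_M>t2^k)\to e^{-t^2/2}$ for every $t>0$.*

For $d=1$ all trees coincide, and the question is the birthday problem with $2^k$ boxes.

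In approximation theory, $H_\infty$ is known as a sparse grid or hyperbolic Haar space [8, 18]. The closest work that we know samples such spaces at random in the overdetermined range $n\gtrsim N\log N$: see Marshall [15] for the planar Haar case, and [12, 14] for wavelets in any dimension. Those results do not address the linear independence of the evaluations. We know of no earlier determination of $\tau_M$ for either the infinite forest or a growing finite one.

As is customary for sparse random matrices (see e.g. [5]), we treat short and long linear dependencies separately. Short ones are counted like the stopping sets of coding theory [7]. Long ones are excluded by a greedy selection with a moving threshold, in the spirit of the barrier method [2], followed by random deletion. For finite forests the two ranges do not meet, and we connect them by showing that a dependency which is dense in a small box spreads to much larger boxes.

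Section 2 fixes the notation and Section 3 contains the proofs. Section 4 compares the thresholds. In the final section we prove the facts about the kernel that Section 3 uses, and we extend Theorem 2(2) to non-uniform data.

## 2. Notation.

Throughout, $d\ge2$ is fixed and $k$ is large. We write *w.h.p.* for "with probability tending to one as $k\to\infty$". Positive constants $c,C$ may depend on $d$ and on other fixed parameters, but not on $k$.

### 2.1. The centered forest and its kernel.

A *box of shape* $l\in\{0,1,\dots\}^d$ is a product of half-open dyadic intervals of lengths $2^{-l_1},\dots,2^{-l_d}$. It is a *cell* if $|l|=l_1+\dots+l_d=k$. We write $|B|$ for the volume of a box $B$.

A centered tree halves the unit cube along a uniformly chosen coordinate and repeats this independently in each part, down to depth $k$. Its $2^k$ leaves are cells. A given cell of shape $l$ is a leaf with probability $\pi_l=\frac{k!}{l_1!\cdots l_d!}d^{-k}$. By [6, Theorem 11.1.4],

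$$(k+1)^{-d}e^{-kJ(l/k)}\le\pi_l\le e^{-kJ(l/k)}.\tag{2.1}$$

The kernel of $M$ independent trees is

$$K_M(x,z)=\sum_{R}c_R\mathbf 1_R(x)\mathbf 1_R(z),$$

where $c_R$ is the proportion of trees having the cell $R$ as a leaf. For $M=\infty$ we have $c_R=\pi_l$ if $R$ has shape $l$, and every cell counts as a leaf. Thus $H_M$ is the span of the indicators of the leaves.

For a set $\Lambda$ of shapes of cells, $V_\Lambda$ is the span of the indicators of all cells with shape in $\Lambda$. We put

$$\Lambda_t=\{l:\ |l|=k,\ J(l/k)\le t\}.$$

Since $J$ is strictly convex, $v$ is continuous and $J(p)\ge I(p_j)$ for every $j$. The function $I$ decreases on $[0,1/d]$ and increases from $0$ to $\log d$ on $[1/d,1]$.

### 2.2. Relations and circuits.

Let $\mathcal F$ be a family of cells covering the cube. A *relation* among $X_1,\dots,X_n$ is a vector $\lambda\in\mathbb R^n$ such that

$$\sum_{i:X_i\in R}\lambda_i=0\qquad\text{for all }R\in\mathcal F.$$

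A *circuit* is a minimal support of a nonzero relation, regarded as a set of sample points. We use four elementary facts.

- **(F1)** No member of $\mathcal F$ contains exactly one point of a circuit.
- **(F2)** If a circuit is divided into two nonempty parts, some member of $\mathcal F$ meets both.
- **(F3)** The support of a relation is a union of circuits.
- **(F4)** If the space of relations has dimension $\nu$, there are at most $n^\nu$ circuits.

For (F3), given a point of the support, take a minimal support that contains this point and lies in the given one. It is a circuit, since otherwise we could shrink it by subtracting a multiple of a smaller relation. For (F4), the relations supported in a circuit form a line, and this line is cut out by $\nu-1$ of the equations $\lambda_i=0$.

We speak of *forest circuits* when $\mathcal F$ is the family of leaves, and of *$\Lambda$-circuits* when it consists of all cells with shape in $\Lambda$. Since

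$$\sum_{i,j}\lambda_i\lambda_jK_M(X_i,X_j)=\sum_Rc_R\Big(\sum_{i:X_i\in R}\lambda_i\Big)^2,$$

the first forest circuit appears at time $\tau_M$. The forest circuits of size two are the pairs of twins.

### 2.3. Slabs and crowded sets.

Let $W$ be a box of shape $\rho$, with $|\rho|=k-s$. Its *slabs* are the cells of shapes $\rho+se_1,\dots,\rho+se_d$ contained in $W$, where the $e_j$ are the coordinate vectors. A nonempty set of sample points in $W$ is *crowded* if no slab of $W$ contains exactly one of them.

For a fixed $y\in(1/d,1)$ we will use the integers

$$r=\Big\lceil\frac{(1-y)k}{d-1}\Big\rceil,\qquad s=k-dr,\qquad b=r+s=yk+O(1).\tag{2.2}$$

Here $s\ge ck$. The slabs of the dyadic cubes of side $2^{-r}$ have shapes $l$ with $J(l/k)\to I(y)$. Two points share all $d$ such slabs exactly when they lie in the same dyadic cube of side $2^{-b}$. We then call them a *close pair*.

## 3. Proofs of the main theorems.

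We use Freedman's inequality [9]. If a martingale starts at $0$, has increments bounded by $a$ in absolute value, and has total conditional variance at most $V$, then it ever reaches $t>0$ with probability at most $\exp(-t^2/(2V+2at))$.

The first lemma is proved in Section 5.

**Lemma 1.** *(a) The kernel of the $L^2$ projection onto $V_\Lambda$ equals $\dim V_\Lambda$ at every point of the diagonal.*

*(b) For every $t>0$, $\dim V_{\Lambda_t}/N\to v(t)$.*

*(c) Fix $c_0>0$. If $f\in H_\infty$, $\|f\|_2\le1$ and $X$ is uniform, then*

$$N\,\mathbb P\big(f(X)^2>c_0N/\sqrt k\big)\le e^{-c\sqrt k}.$$

**Lemma 2.** *Suppose that $k^{-1}\log M\to\gamma\in[0,\infty]$.*

*(a) If $t<\gamma$, then w.h.p. every cell with shape in $\Lambda_t$ is a leaf.*

*(b) $D_M/N\to v(\gamma)$ in probability.*

*(c) $k^{-1}\log_2\kappa_M\to d\beta(\gamma)/2$ in probability.*

*Proof.* (a) By (2.1), the probability of failure is at most

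$$(k+1)^d2^k\exp\big(-M(k+1)^{-d}e^{-kt}\big)\to0.$$

(b) The lower bound follows from (a) and Lemma 1(b). If $t>\gamma$, the expected number of leaves with shape outside $\Lambda_t$ is at most $M2^k(k+1)^de^{-kt}=o(N)$. Hence w.h.p. $D_M\le\dim V_{\Lambda_t}+o(N)$. Now use the continuity of $v$.

(c) Write $\beta=\beta(\gamma)$. If $\gamma>0$, take $y\in(1/d,\beta)$ in (2.2). By (a), w.h.p. all twins are close pairs, so $\mathbb P(\kappa_M\le n)\le n^22^{-db}+o(1)$. If $\gamma=0$, a single tree gives $\mathbb P(\kappa_M\le n)\le n^22^{-k}$. This proves the lower bound.

For the upper bound, let $h=\lceil yk\rceil$, where $y\in(\beta,1)$ if $\beta<1$ and $y=1$ otherwise. W.h.p. two of the first $\lceil k2^{dh/2}\rceil$ points lie in one dyadic cube of side $2^{-h}$. Condition on the sample and choose such a pair. A tree separates it only if the leaf of the first point has some $l_j>h$. This is impossible for $y=1$, and otherwise has probability at most $(k+1)^de^{-kI(y)}=o(1/M)$. So w.h.p. the two points are twins. Letting $y$ approach $\beta$ finishes the proof. ∎

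### 3.1. Long circuits.

**Lemma 3.** *Fix $c_0,\delta>0$. Suppose that $D=\dim V_\Lambda\ge c_0N$ and $n\le(1-2\delta)D$. Then the dimension $\nu$ of the space of $\Lambda$-relations among $X_1,\dots,X_n$ satisfies $\mathbb E\nu\le Ne^{-c\sqrt k}$.*

*Proof.* By Lemma 1(a) there are unit vectors $\phi_x\in V_\Lambda$, for the $L^2$ inner product, with $\langle f,\phi_x\rangle=f(x)/\sqrt D$ for all $f\in V_\Lambda$. The $\Lambda$-relations are the linear relations among the $\phi_{X_i}$.

We examine the points in order, accepting or rejecting each. Let $Q_j$ be the orthogonal projection onto the complement of the vectors accepted in the first $j$ steps, and put

$$F_j(x)=\|Q_j\phi_x\|_2^2,\qquad\theta_j=1-\delta-j/D\ge\delta.$$

Accept $X_j$ if $F_{j-1}(X_j)\ge\theta_{j-1}$. The accepted vectors are linearly independent, so $\nu$ is at most the number of rejections.

Fix $x$ and let $\zeta_j=\langle Q_{j-1}\phi_x,\phi_{X_j}\rangle^2$. An acceptance decreases $F_{j-1}(x)$ by $\zeta_j/F_{j-1}(X_j)$, and a rejection leaves it unchanged. In both cases

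$$F_j(x)\ge F_{j-1}(x)-\zeta_j/\theta_{j-1}.$$

Write $\mathbb E_j$ for expectation given $X_1,\dots,X_j$. Then $\mathbb E_{j-1}\zeta_j=F_{j-1}(x)/D$. Since $1-1/(D\theta_{j-1})=\theta_j/\theta_{j-1}$, induction gives

$$\frac{F_j(x)}{\theta_j}\ge\frac1{1-\delta}-Z_j,\qquad Z_j=\sum_{i\le j}\frac{\zeta_i-\mathbb E_{i-1}\zeta_i}{\theta_{i-1}\theta_i}.$$

Thus $F_j(x)<\theta_j$ implies $Z_j>\delta$.

By Lemma 1(c), outside an event of probability $e^{-c\sqrt k}$ all the $\zeta_i$ are at most $k^{-1/2}$. In that case $Z_j\le Z'_j$, where $Z'$ is the martingale formed in the same way from $\min\{\zeta_i,k^{-1/2}\}$. The increments of $Z'$ are bounded by $\delta^{-2}k^{-1/2}$, and its total conditional variance is at most $\delta^{-4}k^{-1/2}n/D$. Freedman's inequality now gives

$$\mathbb P(F_j(x)<\theta_j)\le e^{-c\sqrt k},$$

uniformly in $x$ and $j$. As $X_{j+1}$ is independent of $Q_j$, this also bounds the probability of each rejection. ∎

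**Proposition 1.** *Fix $c_0,\epsilon,A>0$. Suppose that $D=\dim V_\Lambda\ge c_0N$, that all coordinates of all shapes in $\Lambda$ are at least an integer $r_0\ge0$, and that $L=2^{k-dr_0}\ge2^{c_0k}$. If $n\le(1-\epsilon)D$, then w.h.p. there is no $\Lambda$-circuit of size at least $k^{-A}L$ among $X_1,\dots,X_n$.*

*Proof.* Start with $n'=\lfloor(1-\epsilon/2)D\rfloor$ points. Each cell with shape in $\Lambda$ lies in one dyadic cube $B$ of side $2^{-r_0}$. Hence the space of relations is a direct sum over these cubes, and each circuit lies in one of them.

Let $\nu_B$ be the dimension of the summand of $B$. The $\nu_B$ are identically distributed, so Lemma 3 gives $\mathbb E\nu_B\le Le^{-c_1\sqrt k}$ for some $c_1>0$.

Deleting $X_i$ decreases $\nu_B$ by an amount between $0$ and $\mathbf 1_B(X_i)$. The Doob martingale of $\nu_B$ therefore has increments bounded by $1$ and total conditional variance at most $n'|B|\le k^dL$. By Freedman's inequality,

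$$\mathbb P\big(\nu_B>2Le^{-c_1\sqrt k}\big)\le\exp\Big(-\frac{Le^{-2c_1\sqrt k}}{4k^d}\Big).$$

There are at most $2^k$ cubes, so w.h.p. $\nu_B\le2Le^{-c_1\sqrt k}$ for all of them.

Condition on such a sample and keep a uniformly random subset of $n$ points. A given circuit of size $m$ survives with probability at most $(n/n')^m\le e^{-\epsilon m/3}$. By (F4), applied in each cube, the probability that a circuit of size at least $k^{-A}L$ survives is at most

$$2^k\exp\Big(2Le^{-c_1\sqrt k}\log n'-\frac\epsilon3k^{-A}L\Big)\to0.$$

Unconditionally, the retained points are distributed as $X_1,\dots,X_n$. ∎

### 3.2. Short circuits.

If $m$ balls are thrown independently and uniformly into $Q$ urns, then

$$\mathbb P(\text{no ball is alone})\le\min\{1,2m/Q\}^{m/2}.\tag{3.1}$$

Indeed, we may assume $2\le m\le Q/2$. The balls must occupy at most $h=\lfloor m/2\rfloor$ urns, which has probability at most $\binom Qh(h/Q)^m\le e^h(h/Q)^{m-h}\le(2m/Q)^{m/2}$.

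**Lemma 4.** *Fix a shape $\rho$ with $|\rho|=k-s$. Among $X_1,\dots,X_n$, the expected number of crowded sets of size $m$ in the boxes of shape $\rho$ is at most*

$$2^{k-s}\Big(2e\,n2^{-k}\min\{1,2m2^{-s}\}^{d/2-1}\Big)^m.\tag{3.2}$$

*Consequently, with probability at least $1-2^{k-k^2}$:*

*(a) if $n=o(2^k)$, there is none with $m>k^2$;*

*(b) if $d\ge3$ and $n\le N$, there is none with $k^2<m\le2^sk^{-2d}$.*

*Proof.* The $d$ slabs containing a uniform point of a box are independent, and each is uniform among $2^s$ possibilities. By (3.1), the expectation is at most

$$2^{k-s}\binom nm2^{-(k-s)m}\min\{1,2m2^{-s}\}^{dm/2}.$$

The inequality $\binom nm\le(en/m)^m$ gives (3.2). In both (a) and (b) the parenthesis in (3.2) is $o(1)$, and we sum over $m>k^2$. ∎

In the plane the slabs are not enough, and we use a third shape.

**Lemma 5.** *Let $d=2$, $n\le N$, $r\le k/20$ and $s=k-2r$. The following holds w.h.p. Let $S$ be any set of at most $2^sk^{-4}$ sample points in a dyadic square $B$ of side $2^{-r}$. If no cell inside $B$ contains exactly one point of $S$, then $S$ is a union of close pairs.*

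*Proof.* Put $q=2^{s/2}$. For a point of $B$, divide the binary digits $r+1,\dots,r+s$ of its first coordinate into consecutive words $u,u'$ of lengths $\lfloor s/2\rfloor,\lceil s/2\rceil$. Divide those of its second coordinate into words $w,w'$ of lengths $\lceil s/2\rceil,\lfloor s/2\rfloor$. These four labels are independent and uniform, and each has between $q/2$ and $2q$ values. The level sets of $(u,u')$, of $(w,w')$ and of $(u,w)$ are cells. So every point of $S$ has a partner in $S$ for each of these three pairs of labels.

For $i\in S$, let $a_i,a_i'\ge2$ be the numbers of points of $S$ having the same $u$, respectively the same $w$, as $i$. If $a_i=a_i'=2$, then the $(u,w)$-partner of $i$ must also be its other two partners. The two points then form a close pair which shares neither $u$ nor $w$ with the rest of $S$. Remove all such pairs. The remaining points still have their three partners, and they satisfy $1/a_i+1/a_i'\le5/6$.

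We show that w.h.p. no nonempty set has these properties. The expected number of sets of $m$ sample points lying in a common square is at most

$$4^r(Ckq^2/m)^m.\tag{3.3}$$

*The range $2\le m\le k^4$.* The numbers of distinct values of $u$ and of $w$ add up to $\sum_i(1/a_i+1/a_i')\le5m/6$. Each of $(u,u')$ and $(w,w')$ takes at most $m/2$ values. A labelling is determined by the four corresponding partitions of the points, together with one word for each block. Hence there are at most $m^{4m}(2q)^{11m/6}$ admissible labellings, each of probability $q^{-4m}$. Multiplying by (3.3) gives $4^r(Ck^{17}q^{-1/6})^m$. The sum over this range is at most $k^C2^{2r-s/6}\to0$.

*The range $k^4<m\le q^2k^{-4}$.* The points can be partitioned into $g$ blocks of size two or three on which $(u,w)$ is constant, where $m/3\le g\le m/2$. There are at most $g^m/g!\le e^mm^{m-g}$ such partitions, and for each of them constancy has probability $q^{-2(m-g)}$.

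Condition on this event. If $j$ blocks receive a given value of $u$, then by (3.1) all their points have $(u,u')$-partners with probability at most

$$\min\{1,12j/q\}^j\le(12e/q)^jj!.$$

The occupation numbers $j_1,\dots,j_Q$ of $g$ blocks among $Q\ge q/2$ values satisfy

$$\mathbb E\prod_ij_i!=g!\,Q^{-g}\binom{Q+g-1}{g}\le(1+m/q)^g.$$

So all $(u,u')$-partners exist with probability at most $C^m(1/q+m/q^2)^g$. The same holds, independently, for $(w,w')$. Multiplying by (3.3), we obtain

$$4^r(Ck)^m\sum_g\Big[\frac{q^2}m\Big(\frac1q+\frac m{q^2}\Big)^2\Big]^g\le4^r(Ck)^m\,m\,(4k^{-4})^{m/3},$$

because the bracket is at most $2/m+2m/q^2$. The sum over $m>k^4$ tends to zero. ∎

### 3.3. Proof of Theorem 1.

Passing to subsequences, we may assume that $k^{-1}\log M\to\gamma\in[0,\infty]$. We may also assume $\epsilon<1/2$.

Suppose first that $\gamma=0$, and take $n=\lfloor2^{3k/5}\rfloor$. W.h.p. $\kappa_M\le n$, by Lemma 2(c). By (F2), a forest circuit of size at least three has a point that shares a cell with each of two others. The expected number of such triples is at most $n^3(k+1)^{2d}2^{-2k}\to0$. Hence w.h.p. $\tau_M=\kappa_M$.

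From now on $\gamma>0$. Put $\beta_*=\min\{\beta(\gamma),2/d\}$, fix a sufficiently small $\eta>0$, and define $r,s,b$ by (2.2) with $y=\beta_*-\eta$. Let

$$n=\begin{cases}\lfloor2^{(d\beta_*/2+\eta)k}\rfloor,&\gamma<\gamma_d,\\ \lfloor(1-\epsilon)v(\gamma)N\rfloor,&\gamma\ge\gamma_d.\end{cases}$$

In both cases

$$n2^{-db/2}\le2^{2d\eta k}.\tag{3.4}$$

By Lemma 2, w.h.p. $\kappa_M\le n$ in the first case and $n\ge(1-2\epsilon)D_M$ in the second. As $\epsilon$ is arbitrary, it suffices to prove that w.h.p. every forest circuit among $X_1,\dots,X_n$ has size two.

**Step 1: close pairs are isolated.** For small $\eta$, (3.4) gives $n^22^{-db}\le2^{k/10}$, and we also have $db\ge k$. The expected number of triples in one cube of side $2^{-b}$ is at most $n^32^{-2db}\to0$. The expected number of choices of two disjoint close pairs that meet a common cell is at most $n^42^{-2db}(k+1)^d2^{-k}\to0$.

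By (F2), w.h.p. a forest circuit which is a union of close pairs is therefore a single pair. It remains to prove that w.h.p.

$$\text{every forest circuit is a union of close pairs.}\tag{3.5}$$

**Step 2: the case $\gamma<\gamma_d$.** We first make an estimate valid whenever $\beta_*<1$. Apply (3.2) to the cubes of side $2^{-r}$. For $m\le k^2$ the parenthesis is at most

$$k^Cn2^{-k-s(d/2-1)}=k^C\,n2^{-db/2}\,2^{-dr/2}.$$

Since $k-s=dr\ge(1-\beta_*)k$, by (3.4) the expected number of crowded sets with $3\le m\le k^2$ in these cubes is at most

$$k^C2^{6d\eta k-(1-\beta_*)k/2}\to0,\tag{3.6}$$

provided $\eta$ is small.

If $\gamma<\gamma_d$, then $\beta_*<2/d\le1$, and $n=o(2^k)$ for small $\eta$. By (3.6) and Lemma 4(a), w.h.p. every crowded set in these cubes is a close pair. Their slabs are w.h.p. leaves, by Lemma 2(a). So (F1) gives (3.5).

**Step 3: the case $d=2$, $\gamma\ge\gamma_2$.** Here $\beta_*=v(\gamma)=1$ and $r=\lceil\eta k\rceil$. Let $\Lambda$ consist of the shapes with both coordinates at least $r$. These satisfy $J(l/k)\le I(1-\eta)<\gamma$, so w.h.p. all their cells are leaves. Applying (1.1) in each square of side $2^{-r}$ gives $\dim V_\Lambda=(1-2\eta+o(1))N$. Thus $n\le(1-\epsilon/2)\dim V_\Lambda$ for small $\eta$.

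Each $\Lambda$-circuit lies in one such square. Proposition 1, with $r_0=r$, excludes those of size at least $2^sk^{-4}$. By Lemma 5, the others are unions of close pairs. A forest circuit is the support of a $\Lambda$-relation, so (F3) gives (3.5).

**Step 4: the case $d\ge3$, $\gamma\ge\gamma_d$.** Choose $I(y)<t<t'<\gamma$ with $v(t)>(1-\epsilon/2)v(\gamma)$, and set

$$\alpha=\min\{z\ge0:I(z)\le t\},\qquad r_0=\lfloor\alpha k\rfloor,\qquad\Lambda=\{l\in\Lambda_{t'}:\ \min_jl_j\ge r_0\}.$$

Since $J(p)\ge I(p_j)$, we have $\Lambda\supset\Lambda_t$. Hence $n\le(1-\epsilon/3)\dim V_\Lambda$. The slabs of the cubes of side $2^{-r}$ have their shapes in $\Lambda_t$. In particular $r_0\le r$, so $2^{k-dr_0}\ge2^s\ge2^{ck}$. W.h.p. all cells with shape in $\Lambda$ are leaves.

We claim that, for some constant $A$, w.h.p. every $\Lambda$-circuit which is not a union of close pairs has at least $k^{-A}2^{k-dr_0}$ points. Proposition 1 and (F3) then give (3.5), as in Step 3.

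To prove the claim, let $\sigma=\lfloor\delta k\rfloor$ for a small fixed $\delta>0$. For $1\le j\le d$ and $r_0\le h\le r$, choose a shape $\rho(j,h)$ with sum $k-2\sigma$, with $j$-th coordinate $h$, and with the other coordinates as equal as possible. For small $\delta$ these other coordinates are at least $r$, because $k-dr\ge ck$.

Let $l$ be the shape of a slab of a box of shape $\rho(j,h)$. Up to a permutation, $l/k$ is within $O(\delta)$ of a point $(z,\frac{1-z}{d-1},\dots,\frac{1-z}{d-1})$ with $z\in[\alpha,1/d]$, and at such a point $J\le t$. By uniform continuity of $J$, we have $l\in\Lambda$ if $\delta$ is small.

Define the *density* of a set $S$ in a box $U$ as $\#(S\cap U)/(2^k|U|)$. The following three statements hold w.h.p.

- (i) A crowded set in a cube of side $2^{-r}$ is a close pair or has density at least $k^{-2d}$ there. This follows from (3.6) and Lemma 4(b).
- (ii) A crowded set with more than $k^2$ points in a box of any shape $\rho(j,h)$ has density at least $k^{-2d}$ there. This is Lemma 4(b), applied to at most $dk$ shapes.
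- (iii) The whole sample has density at most $k^d$ in every box of volume at least $2^{\sigma-k}$. This follows from $n\le Ck^{d-1}2^k$, the Chernoff bound, and a union bound over at most $(k+1)^d2^k$ boxes.

Assume (i)–(iii), and let $S$ be a $\Lambda$-circuit. Suppose that $S$ has density at least $k^{-a}$ in a box $U$ of shape $u$. Here $a$ is a constant, $r_0\le u_i\le r$ for all $i$, and $u_j>r_0$. Let $U'\supset U$ be the box whose shape is obtained by replacing $u_j$ with $h=\max\{r_0,u_j-\sigma\}$.

Partition $U'$ into boxes $W$ of shape $\rho(j,h)$. The intersections $W\cap U$ partition $U$ into boxes of equal volume, at least $2^{\sigma-k}$. The densities of $S$ in them have mean at least $k^{-a}$, and by (iii) they are at most $k^d$. So at least a proportion $k^{-a-d}/2$ of these densities are at least $k^{-a}/2$.

For each of the corresponding boxes $W$, the set $S\cap W$ has at least $2^\sigma k^{-a}/2>k^2$ points, and it is crowded by (F1). By (ii), its density in $W$ is at least $k^{-2d}$. Averaging over all $W$, we conclude that $S$ has density at least $k^{-a-4d}$ in $U'$.

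If $S$ is not a union of close pairs, (i) provides a starting cube of side $2^{-r}$, with $a=2d$. After at most $d\lceil r/\sigma\rceil=O(1)$ enlargements we reach a cube of side $2^{-r_0}$ in which $S$ has density at least $k^{-A}$. This proves the claim and the theorem. ∎

### 3.4. Proof of Theorem 2.

We always have $2^k\le D_M\le N=2^{k+o(k)}$. If $\gamma\le\gamma_d$, then $d\beta(\gamma)/2\le1$, and (1) follows from Theorem 1 and Lemma 2(c).

If $d\ge3$ and $\gamma>\gamma_d$, then $d\beta(\gamma)/2>1$. So $\kappa_M/N\to\infty$ in probability, and (2) follows from Theorem 1 and Lemma 2(b).

If $d=2$ and $\gamma>\log2$, then w.h.p. every cell is a leaf, by Lemma 2(a). Twins are then points in the same dyadic square of side $2^{-k}$. The birthday problem with $4^k$ boxes gives $\mathbb P(\kappa_M>t2^k)\to e^{-t^2/2}$. Since $N/2^k\to\infty$, Theorem 1 shows that w.h.p. $\tau_M=\kappa_M$. ∎

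## 4. Comparison of the thresholds.

The spaces $H_\infty$ increase with $k$, so Theorem 2 determines the least depth at which $n$ random points can be interpolated.

- Centered forest or KeRF with the usual averaging [1]: at least about $2\log_2n$.
- The space $H_\infty$, $d=1$: $\ 2\log_2n+O_{\mathbb P}(1)$.
- The space $H_\infty$, $d=2$: $\ \log_2n+O_{\mathbb P}(1)$.
- The space $H_\infty$, $d\ge3$: $\ \log_2n-(d-1)\log_2\log_2n+O_{\mathbb P}(1)$.

Thus for $d\ge3$ the refitted forest fits arbitrary responses while an average leaf still contains of the order of $(\log n)^{d-1}$ observations.

To see the role of the number of trees, take $d=3$ and $M=\lfloor2^{ak}\rfloor$. Here $\gamma_3=\frac13\log2$.

- For $0\le a<1/3$, interpolation stops at a power of $N$ smaller than one, because of twins.
- For $1/3<a<\log_23$, it stops at the fraction $v(a\log2)\in(0,1)$ of $N$.
- For $a\ge\log_23$, it stops at $(1+o(1))N$.

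For every $d\ge3$, the limit of $\tau_M/N$ jumps from $0$ to $v(\gamma_d)>0$ at $\gamma_d$, although the limit of $D_M/N$ is continuous in $\gamma$.

The proofs use only that the trees are independent and that a cell of shape $l$ is a leaf with probability $\pi_l$. Both theorems therefore also hold for the simplified directional forest of [11].

Our results concern exact solvability and give no bound on the condition number of the Gram matrix. We also leave open whether, for $d\ge3$, one has exactly $\tau_\infty=N+1$ w.h.p.

## 5. Analysis of the kernel.

### 5.1. The Haar decomposition and the dimension.

Let $E_l$ be the conditional expectation on the boxes of shape $l$. Its kernel is $2^{|l|}$ if the two points lie in the same such box, and $0$ otherwise. In one variable put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$, and let $\Delta_l=\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d}$.

These are mutually orthogonal projections, and $E_l=\sum_{l'\le l}\Delta_{l'}$ for the coordinatewise order. On the diagonal, the kernel of $\Delta_l$ is the constant $\prod_j2^{(l_j-1)_+}$, which is its rank.

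*Proof of Lemma 1(a) and (b).* The projection onto $V_\Lambda$ is the sum of the $\Delta_{l'}$ over all $l'$ lying below a member of $\Lambda$. This gives (a).

The set $\{J\le t\}$ is convex, so its boundary in the simplex has measure zero. For fixed $i\ge0$, the number of $l'$ with $|l'|=k-i$ lying below a member of $\Lambda_t$ is therefore $(v(t)+o(1))k^{d-1}/(d-1)!$. All but $O(k^{d-2})$ of them have no zero coordinate, and these have rank $2^{k-i-d}$.

For every $i$, the total rank at level $k-i$ is at most $(k+1)^{d-1}2^{k-i}$. Summing over $i$ by dominated convergence gives

$$\dim V_{\Lambda_t}=(v(t)+o(1))\frac{2^{k-d+1}k^{d-1}}{(d-1)!}.$$

The case $t=\log d$ is (1.1), and (b) follows. ∎

### 5.2. Large values of functions in the space.

Lemma 1(c) follows from an inequality of Nikol'skii type. Such inequalities are classical for hyperbolic crosses [8]. We include a proof because we need the dependence on the exponent.

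*Proof of Lemma 1(c).* Let $\Pi=\sum_{|l|\le k}\Delta_l$ be the projection onto $H_\infty$. The identity of formal series $\sum_l\Delta_lt^{|l|}=(1-t)^d\sum_lE_lt^{|l|}$ gives Smolyak's combination formula

$$\Pi=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}i\sum_{|l|=k-i}E_l.$$

Let $a_j\le k$ be the number of common initial binary digits of $x_j$ and $z_j$, among the first $k$. The points $x,z$ share a box of shape $l$, with $|l|\le k$, exactly when $l\le a$. Counting these $l$, we get

$$|\Pi(x,z)|\le2^{k+d-1}(|a|-k+d)_+^{d-1}.$$

For fixed $x$, each value of $a$ is taken on a set of volume at most $2^{-|a|}$, and at most $(k+1)^{d-1}$ values of $a$ have a given sum. So for $p\ge1$,

$$\|\Pi(x,\cdot)\|_p^p\le(k+1)^{d-1}2^{(k+d-1)p}\sum_{h\ge1}h^{(d-1)p}2^{d-k-h}\le k^{d-1}2^{-k}\big(C2^kp^{d-1}\big)^p.$$

Identify points with their first $k$ digits in each coordinate, as in [10]. Then $\Pi$ is a convolution on $\mathbb Z_2^{kd}$ with the uniform probability measure. Since $\Pi=\Pi\Pi^*$, Young's inequality gives

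$$\|\Pi\|_{L^2\to L^{2p}}^2=\|\Pi\|_{L^{(2p)'}\to L^{2p}}\le\|\Pi(x,\cdot)\|_p.$$

For $f\in H_\infty$ with $\|f\|_2\le1$, Markov's inequality and (1.1) now yield

$$N\,\mathbb P\big(f(X)^2>c_0N/\sqrt k\big)\le k^{2d}\Big(\frac{Cp^{d-1}}{k^{d-3/2}}\Big)^p.$$

Take $p=c'\sqrt k$ with $c'$ small. Since $d\ge2$, the parenthesis is at most $1/e$. ∎

### 5.3. Non-uniform data.

**Corollary 1.** *Let $d\ge3$ and $k^{-1}\log M\to\gamma>\gamma_d$. If the $X_i$ are drawn from a fixed bounded density $g$, then $\tau_M/N\to v(\gamma)/\|g\|_\infty$ in probability.*

*Proof.* Generate the sample from a uniform sequence by keeping each point $X$ with probability $g(X)/\|g\|_\infty$. By Theorem 2(2), w.h.p. there is no relation among the first $(1-\epsilon)v(\gamma)N$ uniform points. About a proportion $1/\|g\|_\infty$ of them are kept. This gives the lower bound.

For the upper bound, use Lebesgue differentiation to fix a dyadic cube $B$, of side $2^{-h}$, with $\int_Bg\ge(1-\epsilon)\|g\|_\infty|B|$. If all $l_j>h$, the range of $\Delta_l$ has a basis of Haar functions of which a proportion $|B|$ are supported in $B$, while the others vanish on $B$. The remaining shapes with $|l|\le k$ have total rank $O(2^kk^{d-2})$.

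The proof of Lemma 2(b) therefore shows that w.h.p. the restriction of $H_M$ to $B$ has dimension at most $(v(\gamma)|B|+o(1))N$. A relation exists as soon as $B$ contains more sample points than this dimension. By the law of large numbers, w.h.p.

$$\tau_M\le\frac{(1+\epsilon)\,v(\gamma)N}{(1-\epsilon)\|g\|_\infty}.$$

Since $\epsilon$ is arbitrary, the proof is complete. ∎
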